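# A Short Proof of Rohn's Perturbation Theorem for Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rohn's theorem bounds each component of the solution of a real square system with perturbed data, given matrices $R$ and $M\ge 0$ that satisfy one matrix inequality. We give a short proof of the whole theorem, including exactness of the bounds when the unperturbed matrix is the identity and exact inverses are used. A linear combination of the equations, supplied by the intermediate value theorem, reduces the problem to one scalar equation.

**Keywords:** Linear equations, perturbation, Hansen–Bliek–Rohn bounds.

The bounds in Rohn's theorem [1] say that $x_i$ is the quotient of a number in $[\underset{\sim}{x}_i,\tilde x_i]$ by a number in $[\alpha_i,\beta_i]$. We produce these two numbers directly. The $i$th row of $M$ defines a box of multipliers for the equations of $RAx=Rb$. Every multiplier in the box puts the right-hand side in the first interval and the coefficient of $x_i$ in the second. For some multiplier, the remaining terms add up to zero.

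Notations: all data are real and all matrices are $n\times n$. Absolute values and inequalities apply entry by entry. We write $I$ for the identity matrix, $e_i^T$ for its $i$th row, and $\varrho$ for the spectral radius. Given $A_c$, $b_c$, $\Delta\ge0$ and $\delta\ge0$, we call $A$ and $b$ *admissible* if $|A-A_c|\le\Delta$ and $|b-b_c|\le\delta$.

**Theorem** (Rohn [1]). *Suppose that matrices $R$ and $M\ge0$ satisfy*

$$MG+I\le M,\qquad\text{where } G=|I-RA_c|+|R|\Delta. \tag{1}$$

*For $i=1,\dots,n$ put $m_i=M_{ii}$, $r_i=(I-RA_c)_{ii}$, $h_i=(M-MG-I)_{ii}$ and*

$$\begin{aligned}
\underset{\sim}{x}_i&=-(M(|Rb_c|+|R|\delta))_i+m_i(Rb_c+|Rb_c|)_i,\\
\tilde x_i&=(M(|Rb_c|+|R|\delta))_i+m_i(Rb_c-|Rb_c|)_i,\\
\alpha_i&=1+(|r_i|-r_i)m_i+h_i,\\
\beta_i&=2m_i-1-(|r_i|+r_i)m_i-h_i.
\end{aligned}$$

*Then $\beta_i\ge\alpha_i\ge1$, every admissible $A$ is nonsingular, and $Ax=b$ with admissible $A$, $b$ implies*

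$$\min\{\underset{\sim}{x}_i/\alpha_i,\ \underset{\sim}{x}_i/\beta_i\}\le x_i\le\max\{\tilde x_i/\alpha_i,\ \tilde x_i/\beta_i\}. \tag{2}$$

*In the case $A_c=I$, $\varrho(\Delta)<1$, with the choice $R=I$ and $M=(I-\Delta)^{-1}$, each bound in (2) is attained for some admissible $A$, $b$.*

**Proof.** Fix $i$, let $\mu$ be the $i$th row of $M$, and consider the box of row vectors

$$Y=\{\,y:\ |y|\le\mu,\ y_i=m_i\,\}.$$

In parts 1)–3), $A$ and $b$ are arbitrary admissible data.

1\) *Every $y\in Y$ satisfies*

$$\underset{\sim}{x}_i\le yRb\le\tilde x_i,\qquad \alpha_i\le (yRA)_i\le\beta_i. \tag{3}$$

Indeed, for column vectors $v,c,w$ with $|v-c|\le w$, the triangle inequality gives

$$|yv-m_ic_i|=\Big|\sum_{j\ne i}y_jc_j+y(v-c)\Big|\le\mu(|c|+w)-m_i|c_i|.$$

For $v=Rb$, $c=Rb_c$, $w=|R|\delta$, this is the first half of (3). Now let $v,c,w$ be the $i$th columns of $I-RA$, $I-RA_c$, $|R|\Delta$. Then $\mu(|c|+w)=(MG)_{ii}=m_i-1-h_i$, so

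$$|m_i-(yRA)_i-m_ir_i|\le m_i-1-h_i-m_i|r_i|,$$

which is the second half. Since $\mu\in Y$, (3) shows that $\beta_i\ge\alpha_i$. Also $\alpha_i\ge1$, because $m_i\ge0$ and $h_i\ge0$.

2\) *For every $x\in\mathbb R^n$ there is a $y\in Y$ such that*

$$(yRA)_i\,x_i=yRAx. \tag{4}$$

We need a zero in $Y$ of the linear function $f(y)=\sum_{j\ne i}(yRA)_jx_j$. By $|I-RA|\le G$ and (1), each $y\in Y$ satisfies

$$|y-yRA|\le\mu G\le\mu .$$

Hence $(yRA)_j\ge0$ if $y_j=\mu_j$, and $(yRA)_j\le0$ if $y_j=-\mu_j$. So every term of $f$ is nonnegative at the point of $Y$ with $y_j=\mu_j\operatorname{sgn}x_j$ for $j\ne i$, and nonpositive at the point with $y_j=-\mu_j\operatorname{sgn}x_j$ for $j\ne i$. Thus $f$ has a zero on the segment joining these points, which lies in $Y$.

3\) If $Ax=0$, then (4) and $(yRA)_i\ge\alpha_i\ge1$ give $x_i=0$. As $i$ was arbitrary, $A$ is nonsingular. If $Ax=b$, then (4) gives

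$$x_i=yRb/(yRA)_i,$$

and (2) follows from (3).

4\) Let $A_c=R=I$, $\varrho(\Delta)<1$ and $M=(I-\Delta)^{-1}=\sum_{k\ge0}\Delta^k\ge0$. Then $G=\Delta$ and $M\Delta=M-I$, so (1) holds, $r_i=h_i=0$, $\alpha_i=1$ and $\beta_i=2m_i-1$.

Given $\sigma=\pm1$, choose a diagonal matrix $D$ with diagonal entries $\pm1$ such that $D_{ii}=1$ and $(Db_c)_j=\sigma|b_c|_j$ for $j\ne i$. Put $y=\mu D$ and $b=b_c+\sigma D\delta$. Then $b$ is admissible, and

$$yb=m_i(b_c)_i+\sigma\big(\mu(|b_c|+\delta)-m_i|b_c|_i\big)$$

equals $\tilde x_i$ for $\sigma=1$ and $\underset{\sim}{x}_i$ for $\sigma=-1$.

The matrix $E=D\Delta D$ satisfies $yE=\mu\Delta D=y-e_i^T$. Let $E'$ be $E$ with its $i$th column negated. This changes only the $i$th entry of $yE$, from $m_i-1$ to $1-m_i$. Therefore

$$y(I-E)=\alpha_ie_i^T,\qquad y(I-E')=\beta_ie_i^T.$$

Since $|E|=|E'|=\Delta$, the matrices $I-E$ and $I-E'$ are admissible, hence nonsingular. Multiplying $(I-E)x=b$ and $(I-E')x=b$ by $y$ shows that their solutions have $i$th components $yb/\alpha_i$ and $yb/\beta_i$. So all four quotients in (2) are attained. □

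The proof in [1] obtains nonsingularity from a matrix power series and a comparison of spectral radii, and checks $\beta_i\ge\alpha_i$ separately. It then reduces a vector inequality for $|x|$ to a scalar one, solves that by cases on the sign of $x_i$, and gets the lower bound by reflection. Here all these conclusions are read off from (3) and (4). The use of the $i$th row of $M$ as weights comes from [1], and so do the extremal systems in part 4). In [1] those systems are solved explicitly and the solutions are checked by substitution, which the multiplier $y$ makes unnecessary.

The exactness statement goes back to Hansen [2] and Bliek [3], in the form given by Rohn [4]. Rohn later gave new proofs for the case $A_c=I$ in [5] and [6]. Ning and Kearfott [7] wrote the bounds as a quotient of intervals and extended them to H-matrices. Their formula (see also [8, Theorem 1]) uses the exact inverse of the comparison matrix, in place of an arbitrary $M$ satisfying (1).

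The simplest earlier argument known to us, and the closest to ours, is Neumaier's derivation [9] of that formula from Schur complements and properties of H-matrices. The idea of bounding the two coefficients of a scalar equation for $x_i$ should be credited to it. A Schur complement, however, makes each of the other $n-1$ coefficients vanish, which requires the inverse of a submatrix and an estimate for that inverse. Part 2) asks only that the *sum* of the other terms vanish at the given $x$. This is a single linear condition, and a change of sign is enough to meet it. Parts 1)–3) therefore use no inverse, series, spectral radius or H-matrix theory, and they cover approximate $R$ and $M$ with no extra step. The signs on opposite faces of $Y$ are those in the hypothesis of the Poincaré–Miranda theorem, but we do not need that theorem.

We did not have the full texts of [5], [6] and [9] at hand. The description of [5] and [6] rests on the title of the former and the abstract of the latter, and that of [9] is from memory. The proof above uses none of the cited results.
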